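# Almost Polyhedral Values and Generic Necessity of Randomization for Constrained First Passage Criteria in Finite-Action Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A constrained Markov decision problem with finitely many states and actions is a linear program. Its optimal value is piecewise affine in the constraint constants. For typical data, its optimal policy is essentially unique and uses one extra action for each binding constraint. Queues, inventories and insurance systems, however, have infinitely many states. For such a system, controlled up to a first passage time under one constraint, Huang and Guo [8] prove that some optimal policy is either deterministic stationary or randomizes in a single state. Their theorem does not say which alternative occurs, nor whether the trade-off between reward and cost consists of flat pieces or is curved.

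This paper answers both questions for semi-Markov decision processes (SMDPs) with denumerably many states, *finite* action sets and any number $N$ of constraints. We work under the weighted contraction assumption of [8], so rewards and costs may be unbounded and the state-action-dependent discount rate may vanish. Call the optimal value *almost polyhedral* if it is affine near almost every feasible vector of constraint constants. We prove the following.

- The value is almost polyhedral for *all* rewards and costs bounded by a multiple of the weight function, provided that the state space satisfies a growth condition. This covers every such model on $\mathbb Z^d$ with bounded jumps and finitely many initial states.
- For models on trees, the growth condition is also *necessary*. When it fails, the value can be strictly concave, with deterministic policies optimal at every constraint level.
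- If the rewards are independent with suitably bounded densities, *no growth condition* is needed. Almost surely, the value is almost polyhedral and, for almost all constraint constants, the optimal occupation measure is unique and has *exactly* as many randomizations as there are binding constraints.

The results on the value carry over to long-run average criteria, for randomized stationary policies in models with a regeneration state.

Earlier work bounds the number of randomizations from above. Beutler and Ross [3] treat finite-state average SMDPs with one constraint, and Sennott [17] treats denumerable discounted chains. Feinberg and Shwartz [5] show that $N$ randomizations suffice for $N$ constraints; see also Altman [1] and Lee et al. [11]. López-Caro, Jonsson and Calvo-Fullana [12] obtain, in nonstationary Borel models, a bound by the number of active constraints. Feinberg and Piunovskiy [4] show that no randomization is needed in atomless uniformly absorbing models. Polyhedral descriptions of the trade-off, such as that of Luo and Pappas [13], assume finitely many states. We know of no general polyhedrality theorem, and no matching lower bound on randomization, for denumerable models. An analogous phenomenon is the locking of optimal orbits observed by Hunt and Ott [9] in ergodic optimization.

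The difficulty is that the facets of finite truncations may become smaller and smaller, and converge to a curved surface. For fixed rewards, we exclude this by an inequality for the Monge–Ampère measure of a finite maximum of convex functions. It shows that curvature can only be inherited from remote states. For random rewards, we bound the expected volume near the edges of the facets, uniformly over all truncations. There we vary one random coefficient at a time, an idea taken from the isolation arguments of Mulmuley, Vazirani and Vazirani [15] and Beier and Vöcking [2].

Section 2 describes the model and states the main results. Section 3 contains the lemmas, and Sect. 4 completes the proofs.

## 2 The Control Model

We consider the model

$$\{E,\ B,\ (A(i), i\in E),\ Q(\cdot,\cdot\mid i,a),\ r(i,a),\ (c_k(i,a),1\le k\le N),\ \alpha(i,a),\ \gamma\}.$$

Here $E$ is a denumerable *state space*, $B\subset E$ is the *target set*, $A(i)$ is the set of *actions* at $i$, and $Q$ is the *semi-Markov kernel*, with $Q(0,E\mid i,a)=0$. The functions $r$, $c_k$ and $\alpha\ge0$ are the *reward*, *cost* and *discount rates*, and $\gamma\in\mathbb R^N$ is the vector of *constraint constants*. Put $B^c=E\setminus B$ and $K=\{(i,a): i\in B^c,\ a\in A(i)\}$.

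Let $\Pi$ be the set of randomized history-dependent policies and $\mathbb F$ the set of deterministic stationary policies. Fix an initial distribution $\mu$. Write $T_n,J_n,A_n$ for the $n$th decision epoch, state and action, and $(Z(t),W(t))=(J_n,A_n)$ for $T_n\le t<T_{n+1}$. Let $\tau_B$ be the first passage time of $Z$ into $B$, and put $d(t)=\exp(-\int_0^t\alpha(Z(s),W(s))\,ds)$. The first passage reward is

$$V_r(\pi):=E^\pi_\mu\Big[\int_0^{\tau_B}d(t)\,r(Z(t),W(t))\,dt\Big],$$

and $V_{c_k}(\pi)$ is defined in the same way. The *constrained value* is the concave function

$$V^*(\gamma):=\sup\{V_r(\pi):\ \pi\in\Pi,\ V_{c_k}(\pi)\le\gamma_k\text{ for all }k\}.$$

Its domain $\Gamma$ consists of those $\gamma$ for which the constraints can be met. A policy attaining the supremum is *constrained optimal*. For $(i,a)\in K$ and $j\in B^c$, set

$$\bar\tau(i,a):=\int_0^\infty e^{-\alpha(i,a)t}\big(1-Q(t,E\mid i,a)\big)dt,\qquad m(j\mid i,a):=\int_0^\infty e^{-\alpha(i,a)t}Q(dt,j\mid i,a).$$

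Let $\tilde r=r\bar\tau$ and $\tilde c_k=c_k\bar\tau$. For a function $u$ on $B^c$, write $mu(i,a)=\sum_{j\in B^c}m(j\mid i,a)u(j)$ and $\mu(u)=\sum_{j\in B^c}\mu(j)u(j)$.

**Assumption 2.1.** *(a) Each $A(i)$ is finite, $\bar\tau$ is finite, and $T_n\to\infty$ almost surely under every policy.*

*(b) There are $0<\beta<1$ and a function $w\ge1$ with $\mu(w)<\infty$ and $mw(i,a)\le\beta w(i)$ on $K$.*

*(c) There is $M>0$ with $|\tilde r(i,a)|\le Mw(i)$ and $|\tilde c_k(i,a)|\le Mw(i)$ on $K$.*

*Remark 2.1.* These are the assumptions of [8], with finite instead of compact action sets and without the Slater condition. Our results do not extend to compact action sets: a single decision $a\in[0,1]$ with cost $a$ and reward $\sqrt a$ already has a strictly concave value.

**Definition 2.1.** The *occupation measure* of $\pi$ is

$$x^\pi(i,a):=\sum_{n\ge0}E^\pi_\mu\big[d(T_n)\mathbb 1_{\{T_n<\tau_B,\ J_n=i,\ A_n=a\}}\big],\qquad(i,a)\in K.\tag{2.1}$$

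The *number of randomizations* of $\pi$ is $\nu(\pi):=\sum_{i\in B^c}\big(\#\{a:x^\pi(i,a)>0\}-1\big)^+$.

Thus $\nu(\pi)$ counts the extra actions that $\pi$ uses, whether by lottery or by memory. It vanishes on $\mathbb F$.

**Definition 2.2.** A point is *regular* for a concave function if the function is defined and affine on a neighborhood of that point. The other points of the domain are *irregular*. The function is *almost polyhedral* if its irregular points form a Lebesgue null set.

For a regular point $\gamma$ of $V^*$, the gradient $\lambda(\gamma)$ is the Lagrange multiplier. We put $I(\gamma):=\{k:\lambda_k(\gamma)>0\}$.

To state the growth condition, let $S\subset B^c$ be finite and let $\sigma=\inf\{n\ge0:J_n\notin S\}$. For $f\in\mathbb F$ and $j\in B^c\setminus S$, define

$$h^f_S(j):=E^f_\mu\big[d(T_\sigma)\mathbb 1_{\{\sigma<\infty,\ J_\sigma=j\}}\big],\qquad H(S):=\sum_{j\in B^c\setminus S}w(j)\max_{f\in\mathbb F}h_S^f(j).$$

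Only the restriction of $f$ to $S$ matters here.

**Assumption 2.2.** *The infimum of $H(S)$ over all finite $S\subset B^c$ is zero.*

Draw an arc from $i$ to $j$ in $B^c$ whenever $m(j\mid i,a)>0$ for some $a$. Let $b_n$ be the number of states at distance $n$ from $\{j\in B^c:\mu(j)>0\}$. By Lemma 3.2 below, the following condition is sufficient for Assumption 2.2.

**Condition 2.3.** *One of the following holds.*

*(a) All $b_n$ are finite and $\liminf_n b_n\beta^n=0$.*

*(b) There is $w'>0$ with $mw'(i,a)\le w'(i)$ on $K$, $\mu(w')<\infty$, and $\sum_{j\in B^c}w(j)/w'(j)<\infty$.*

*Remark 2.2.* Let $\mu$ have finite support. Then Condition 2.3(a) holds for every model on a subset of $\mathbb Z^d$ with bounded jumps. It also holds for every model on $\mathbb Z_+$ with bounded upward jumps, such as a surplus process with claims of arbitrary size.

The alternative to Assumption 2.2 concerns the rewards only. They are drawn once, before control starts, and are known to the controller. All other data are fixed.

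**Assumption 2.4.** *The numbers $\tilde r(i,a)\in[-Mw(i),Mw(i)]$, $(i,a)\in K$, are independent random variables. Their densities are bounded by constants $p(i,a)$ such that*

$$\bar p:=\sup_{i\in B^c}\ w(i)\sum_{a\in A(i)}p(i,a)<\infty.$$

*Remark 2.3.* Suppose that the sizes of the action sets are bounded. Take any reward satisfying Assumption 2.1(c) and add to $\tilde r(i,a)$ independent noise, uniform on $[-\varepsilon w(i),\varepsilon w(i)]$. Then Assumption 2.4 holds with $M+\varepsilon$ in place of $M$, however small $\varepsilon>0$ is.

Our main results are the following three theorems.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds.*

*(a) Under Assumption 2.2, $V^*$ is almost polyhedral.*

*(b) Under Assumption 2.4, $V^*$ is almost surely almost polyhedral. If, in addition, all $b_n$ are finite and $\limsup_n b_n^{1/n}\le1$, then its irregular points almost surely form a set of Hausdorff dimension at most $N-1$.*

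For $\lambda\in\mathbb R^N$, let $v_\lambda$ be the unique solution with $\sup|v_\lambda|/w<\infty$ of

$$v_\lambda(i)=\max_{a\in A(i)}\big[\tilde r(i,a)-\lambda\cdot\tilde c(i,a)+mv_\lambda(i,a)\big],\qquad i\in B^c.\tag{2.2}$$

We say that $i$ is *tied at $\lambda$* if more than one action attains this maximum.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds.*

*(a) If only finitely many states are tied at each nonzero $\lambda\ge0$, then for almost every regular $\gamma$, every constrained optimal policy $\pi$ has $\nu(\pi)\ge\#I(\gamma)$.*

*(b) If the $\tilde r(i,a)$ are independent and have densities, then almost surely the following holds at every regular $\gamma$. All constrained optimal policies $\pi$ have the same occupation measure, their binding constraints are exactly those in $I(\gamma)$, and*

$$\nu(\pi)=\#I(\gamma).$$

*Near $\gamma$, this occupation measure is affine in the constraint constants and has constant support.*

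*In particular, under Assumption 2.4, the conclusion of (b) holds almost surely for almost every $\gamma\in\Gamma$.*

In a *tree model*, $B^c$ is the vertex set of a rooted tree without leaves, $\mu$ is concentrated at the root, and $A(i)$ is the set of children of $i$. The action $j$ leads either to $j$ or to $B$, and $m(j\mid i,j)>0$.

**Theorem 2.3.** *Consider a tree model that satisfies Assumption 2.1(a),(b), but has $\kappa:=\inf_SH(S)>0$. Let $\Psi$ be any nondecreasing concave Lipschitz function on $[0,\kappa]$ with $\Psi(0)=0$. Then there are a reward and a single cost satisfying Assumption 2.1(c) such that $V^*=\Psi$ on $[0,\kappa]$, and a policy in $\mathbb F$ is constrained optimal for every $\gamma\in[0,\kappa]$.*

*Consequently, for tree models satisfying Assumption 2.1(a),(b) and for each $N\ge1$, Assumption 2.2 holds if and only if $V^*$ is almost polyhedral for all rewards and costs satisfying Assumption 2.1(c).*

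*Proof of Theorems 2.1–2.3.* See Sect. 4. □

*Remark 2.4.* (a) For $N=1$, Theorem 2.2 decides between the alternatives in [8, Theorem 11.2.1]. Under Assumptions 2.1 and 2.4, almost surely, for almost every $\gamma$ at which the constraint binds, no deterministic stationary policy is optimal. The optimal randomized stationary policy mixes two actions in exactly one visited state. That state, the two actions and the mixing probability are unique.

(b) On the binary tree with $w\equiv1$, $\alpha\equiv0$ and survival probability $\beta$ per jump, Assumption 2.2 holds exactly when $\beta<1/2$. Hence boundedness of $b_n\beta^n$ would not suffice in Condition 2.3(a). We do not claim that Assumption 2.2 is necessary outside tree models.

(c) Some restriction on ties is needed in Theorem 2.2(a). Take the chain $0\to1\to\cdots$ started at $0$, with $m(i+1\mid i,a)=1/2$ and $\tilde r=\tilde c=a\in\{0,1\}$. Then $V^*(\gamma)=\gamma$ on $[0,2]$, and binary expansions give deterministic optimal policies.

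(d) At a regular $\gamma$, the Lagrangian dual function grows at least linearly away from its minimizer. This is the "locally polyhedral" case of Huang and Neely [7].

Finally, consider an undiscounted SMDP with no target set, started at a state $0$. Its *cycle model* is obtained by redirecting every jump into $0$ to a new target state. Under a randomized stationary policy with integrable cycles, the renewal reward theorem gives the long-run average reward as $V_r/V_1$ in the cycle model, where $V_1$ is the expected cycle length. Let $V^{\rm av}(\gamma)$ be the largest average reward among randomized stationary policies whose average costs are at most $\gamma$.

**Corollary 2.1.** *Suppose that the cycle model satisfies Assumption 2.1 and $\bar\tau(i,a)\le Mw(i)$. If it satisfies Assumption 2.2, then $V^{\rm av}$ is almost polyhedral. If it satisfies Assumption 2.4, the same holds almost surely.*

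*Proof.* See Sect. 4. □

## 3 Technical Preliminaries

Assumption 2.1 is in force throughout this section. From now on we drop the tildes and write $r,c_k$ for $\tilde r,\tilde c_k$. Standard facts on convex functions are taken from [16]. The Lebesgue measure of a set $G$ is $|G|$.

A pair in $K$ is written $e=(i,a)$. A function $b$ on $K$ is *$w$-bounded* if $|b(i,a)|/w(i)$ is bounded. Put

$$x(i)=\sum_ax(i,a),\qquad\langle b,x\rangle=\sum_eb(e)x(e),\qquad c(x)=(\langle c_k,x\rangle)_{k\le N},\qquad L=\frac{\mu(w)}{1-\beta}.$$

Let $\mathcal O$ be the set of occupation measures.

A set $\mathcal S\subset K$ is *complete* if every section $\mathcal S(i)=\{a:(i,a)\in\mathcal S\}$ is nonempty. Its *excess* is $\operatorname{ex}\mathcal S=\sum_i(\#\mathcal S(i)-1)$. We identify $f\in\mathbb F$ with its graph over $B^c$, a complete set of excess zero. Let $\mathcal O(\mathcal S)$ consist of the elements of $\mathcal O$ supported on $\mathcal S$.

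The first lemma collects essentially standard facts; compare [1, 8].

**Lemma 3.1.** *(a) $\mathcal O$ is the set of nonnegative solutions in $\ell^1(w)$ of*

$$x(j)=\mu(j)+\sum_ex(e)m(j\mid e),\qquad j\in B^c.\tag{3.1}$$

*Each $x\in\mathcal O$ is generated by a randomized stationary policy and satisfies $\sum_ix(i)w(i)\le L$. Moreover, $V_r(\pi)=\langle r,x^\pi\rangle$, and likewise for the costs.*

*(b) Let $\mathcal S$ be complete and $b$ be $w$-bounded. The equation $v(i)=\max_{a\in\mathcal S(i)}[b+mv](i,a)$ has a unique $w$-bounded solution $v$. Let $\mathcal T(\mathcal S,b)$ be the complete set of pairs attaining the maxima. Then the maximum of $\langle b,\cdot\rangle$ on $\mathcal O(\mathcal S)$ is $\mu(v)$, and the set of maximizers is $\mathcal O(\mathcal T(\mathcal S,b))$.*

*(c) The tail $\eta(S):=\sup_{x\in\mathcal O}\sum_{i\notin S}x(i)w(i)$ tends to $0$ as finite sets $S$ increase to $B^c$. Hence $\mathcal O$ is compact in $\ell^1(w)$, and*

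$$\omega(\theta):=\sup_{x\in\mathcal O}\sum_i\min\{\theta,\ w(i)x(i)\}\to0\qquad\text{as }\theta\downarrow0.$$

*(d) If $\mathcal S$ is complete and $\operatorname{ex}\mathcal S=n<\infty$, then $\mathcal O(\mathcal S)$ has dimension at most $n$. It is the convex hull of the at most $2^n$ points $x^f$ with $f\subset\mathcal S$.*

*(e) If $f,f'\in\mathbb F$ differ only at $i$, then $x^f(i)\le x^{f'}(i)/(1-\beta)$.*

*Proof.* (a) By [8, (11.10), (11.11)], the criteria have the stated form and the $n$th term of (2.1) has $w$-mass at most $\beta^n\mu(w)$. Conditioning on the last jump gives (3.1). Conversely, given a solution $x$, put $\varphi(a\mid i)=x(i,a)/x(i)$ wherever $x(i)>0$. The state marginals of $x$ and $x^\varphi$ are fixed points of the same contraction of $\ell^1(w)$, so $x=x^\varphi$.

(b) The right side of the equation is a contraction in the $w$-norm. Multiplying (3.1) by a $w$-bounded function $u$ and summing gives

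$$\langle b,x\rangle=\mu(u)+\sum_{e=(i,a)}x(e)\,[b(e)+mu(e)-u(i)].\tag{3.2}$$

For $u=v$, the brackets are nonpositive on $\mathcal S$ and vanish there exactly on $\mathcal T(\mathcal S,b)$.

(c) Let $S_n\uparrow B^c$, and let $u_n$ be the solution in (b) for $\mathcal S=K$ and $b=w\mathbb 1_{B^c\setminus S_n}$. The functions $u_n$ decrease to some $u\ge0$. Since the action sets are finite, dominated convergence gives $u(i)=\max_amu(i,a)$, so $u=0$. Thus $\eta(S_n)=\mu(u_n)\to0$. The set $\mathcal O$ is closed and bounded with uniformly small tails, hence compact. The last claim follows from

$$\omega(\theta)\le\theta\,\#S+\eta(S).\tag{3.3}$$

(d) Fix $f\subset\mathcal S$. If two points of $\mathcal O(\mathcal S)$ agree on the $n$ pairs of $\mathcal S\setminus f$, their difference is supported on $f$. By (3.1), its $\ell^1(w)$-norm is at most $\beta$ times itself, so it vanishes. This bounds the dimension. By (b), every continuous linear functional attains its maximum over $\mathcal O(\mathcal S)$ at some $x^f$, which gives the convex hull.

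(e) The number $x^f(i)$ is the discounted probability of reaching $i$, multiplied by the expected discounted number of visits to $i$ when starting there. The first factor does not depend on the action at $i$. The second lies in $[1,1/(1-\beta)]$. □

For $f\in\mathbb F$, let $v^f_b$ be the solution in Lemma 3.1(b) with $\mathcal S=f$, and put $\Delta_fb(e)=b(e)+mv^f_b(e)-v^f_b(i)$. This expression is linear in $b$ and vanishes on $f$. If $|b|\le Mw$, then (3.2) gives

$$\langle b,x\rangle=\langle b,x^f\rangle+\sum_{e\notin f}x(e)\Delta_fb(e),\qquad|\Delta_fb(e)|\le\frac{2Mw(i)}{1-\beta}.\tag{3.4}$$

**Lemma 3.2.** *Condition 2.3 implies Assumption 2.2.*

*Proof.* In case (a), let $S_n$ consist of the states at distance less than $n$. No other state of $B^c$ can be visited before the $n$th jump, so

$$\eta(S_n)\le L\beta^n.\tag{3.5}$$

If $h^f_{S_n}(j)>0$, then $j$ is at distance $n$, and $h^f_{S_n}(j)\le x^f(j)$. Hence $H(S_n)\le Lb_n\beta^n$.

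In case (b), optional stopping for nonnegative supermartingales gives $h^f_S(j)w'(j)\le\mu(w')$. Hence $H(S)\le\mu(w')\sum_{j\notin S}w(j)/w'(j)$. □

We next pass from inequality constraints to equality constraints. Let $\mathcal K\subset\mathbb R\times\mathbb R^N$ be compact and convex. For nonempty $I\subset\{1,\dots,N\}$, define

$$V_{\mathcal K}(\gamma)=\max\{z_0:(z_0,z)\in\mathcal K,\ z\le\gamma\},\qquad\Phi_I(\gamma_I)=\max\{z_0:(z_0,z)\in\mathcal K,\ z_I=\gamma_I\}.$$

By Lemma 3.1, $V^*=V_{\mathcal K}$ for $\mathcal K=\{(\langle r,x\rangle,c(x)):x\in\mathcal O\}$. In particular, constrained optimal policies exist for all $\gamma\in\Gamma$.

**Lemma 3.3.** *(a) Let $\lambda$ be a supergradient of $V_{\mathcal K}$ at $\gamma$, and let $I=\{k:\lambda_k>0\}$. Then every maximizer $(z_0,z)$ at $\gamma$ has $z_I=\gamma_I$ and maximizes $z_0-\lambda\cdot z$ on $\mathcal K$.*

*(b) The irregular points of $V_{\mathcal K}$ are covered by the sets $\{\gamma:\gamma_I\text{ is irregular for }\Phi_I\}$, together with countably many boundaries of convex sets.*

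*Proof.* (a) Since $V_{\mathcal K}$ is nondecreasing, $\lambda\ge0$. Every point of $\mathcal K$ satisfies

$$z_0\le V_{\mathcal K}(z)\le V_{\mathcal K}(\gamma)+\lambda\cdot(z-\gamma).$$

For a maximizer at $\gamma$, we have $z_0=V_{\mathcal K}(\gamma)$ and $z\le\gamma$. So equality holds and $z_I=\gamma_I$.

(b) Let $\gamma$ be interior to the domain and outside the sets of the first kind. Take a supergradient $\lambda$ at $\gamma$, with support $I$. If $I\neq\emptyset$, part (a) shows that $\lambda_I$ is a supergradient of $\Phi_I$ at the regular point $\gamma_I$. A function has only countably many gradients at regular points, so $\lambda$ lies in a fixed countable set. For each such $\lambda$, the points at which $\lambda$ is a supergradient form a convex set on which $V_{\mathcal K}$ is affine. Interior points of this set are regular. □

The next three lemmas are used for fixed rewards. For a convex function $u:\mathbb R^N\to\mathbb R$, the *Monge–Ampère measure* is

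$$\mathcal M_u(G):=\Big|\bigcup_{\lambda\in G}\partial u(\lambda)\Big|.$$

It is a locally finite Borel measure. It has density $\det D^2u$ when $u$ is smooth, and it is weakly continuous under locally uniform convergence of $u$; see [6, Sects. 1.1, 1.2]. By smoothing, $\mathcal M_{u+v}\ge\mathcal M_u$ for every convex $v$. Also, $\mathcal M_{su}=s^N\mathcal M_u$ for $s>0$.

**Lemma 3.4.** *Let $U_1,\dots,U_n$ and $Y$ be convex functions on $\mathbb R^N$ such that every $Y-U_l$ is convex. Put $U=\max_lU_l$. If $n\le N$, then $\mathcal M_{U+tY}\ge(1+t)\mathcal M_U$ for all $t\ge0$.*

*Proof.* By weak continuity, we may mollify all the functions with the same kernel and replace $U$ by $\varepsilon\log\sum_le^{U_l/\varepsilon}$. The Hessian of this function is $P+R$. Here $P$ is a convex combination of the matrices $D^2U_l$, so $0\preceq P\preceq D^2Y$. The matrix $R$ is $\varepsilon^{-1}$ times a covariance matrix of the $n$ vectors $\nabla U_l$. Thus $R\succeq0$ has rank at most $n-1<N$.

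The polynomial $s\mapsto\det(sP+R)$ therefore has nonnegative coefficients and no constant term. Hence

$$\det(P+R+tD^2Y)\ge\det((1+t)P+R)\ge(1+t)\det(P+R).\qquad\square$$

**Lemma 3.5.** *Let $u,v,g$ be convex functions on $\mathbb R^N$ and let $G$ be a Borel set. Suppose that a Borel map $q$ satisfies $q(\lambda)\in\partial g(\lambda)$ and $\partial u(\lambda)+q(\lambda)\subset\partial v(\lambda)$ for all $\lambda\in G$. Then $\mathcal M_u(G)\le\mathcal M_v(G)$.*

*Proof.* By Lusin's theorem and inner regularity, we may assume that $G$ is compact and $q$ is continuous on $G$. For $\varepsilon>0$, define the convex function

$$g_\varepsilon(z)=\max_{\lambda\in G}\big[g(\lambda)+\varepsilon|\lambda|^2+(q(\lambda)+2\varepsilon\lambda)\cdot(z-\lambda)\big].$$

The bracket is at most $g(z)+\varepsilon|z|^2-\varepsilon|z-\lambda|^2$. So for $z\in G$ the only maximizer is $\lambda=z$, and $\partial g_\varepsilon(z)=\{q(z)+2\varepsilon z\}$. It follows that $\partial(u+g_\varepsilon)(z)\subset\partial(v+\varepsilon|\cdot|^2)(z)$ on $G$. Therefore

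$$\mathcal M_u(G)\le\mathcal M_{u+g_\varepsilon}(G)\le\mathcal M_{v+\varepsilon|\cdot|^2}(G).$$

Since $G$ is compact, the upper limit of the right side as $\varepsilon\downarrow0$ is at most $\mathcal M_v(G)$. □

We can now allow any number of functions. It is essential that the constant below does not depend on that number.

**Lemma 3.6.** *Let $U_1,\dots,U_n,Y,U$ be as in Lemma 3.4, but with $n$ arbitrary. Put $\mathcal Z=\{\lambda:\dim\partial U(\lambda)<N\}$ and $t=2(N+1)^N$. Then $\mathbb R^N\setminus\mathcal Z$ is countable, and*

$$\mathcal M_{U+tY}(\mathcal Z)\ge2\,\mathcal M_U(\mathcal Z).$$

*Proof.* Subdifferentials at distinct points have disjoint interiors, which gives the first claim.

Let $\lambda\in\mathcal Z$ and $k=\dim\partial U(\lambda)\le N-1$. The set $\partial U(\lambda)$ is the convex hull of the compact set $\bigcup\{\partial U_l(\lambda):U_l(\lambda)=U(\lambda)\}$. In this union, choose points $z_j\in\partial U_{l_j}(\lambda)$, $0\le j\le k$, that span a $k$-simplex of maximal volume. By maximality, every $z\in\partial U(\lambda)$ has barycentric coordinates $s_j\in[-1,1]$. Hence

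$$z+\sum_jz_j=\sum_j(1+s_j)z_j\in(k+2)\operatorname{conv}\{z_0,\dots,z_k\}.$$

For the tuple $\iota=(l_0,\dots,l_k)$, put $U_\iota=\max_jU_{l_j}$ and $g_\iota=\sum_jU_{l_j}$. With $q=\sum_jz_j$, we have shown that

$$U_\iota(\lambda)=U(\lambda),\qquad q\in\partial g_\iota(\lambda),\qquad\partial U(\lambda)+q\subset(k+2)\,\partial U_\iota(\lambda).\tag{3.6}$$

There are finitely many tuples. For each of them, the pairs $(\lambda,q)$ satisfying (3.6) form a Borel set, because the inclusions can be tested by directional derivatives in rational directions. Its sections in $q$ are compact. By the Arsenin–Kunugui theorem [10, Theorem 18.18], its projection is Borel and admits a Borel selection $q(\lambda)$. We may therefore partition $\mathcal Z$ into Borel sets $G_\iota$ on which (3.6) holds with a Borel map $q$.

Each $U_\iota$ is a maximum of at most $N$ functions. So Lemmas 3.5 and 3.4 give

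$$\mathcal M_U(G_\iota)\le(N+1)^N\mathcal M_{U_\iota}(G_\iota)\le\tfrac12\mathcal M_{U_\iota+tY}(G_\iota)\le\tfrac12\mathcal M_{U+tY}(G_\iota).$$

The last step holds because $U_\iota\le U$ with equality on $G_\iota$, so that $\partial U_\iota\subset\partial U$ there. Summing over $\iota$ completes the proof. □

The remaining two lemmas concern random rewards. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the rewards.

**Lemma 3.7.** *Suppose that the $r(e)$ are independent and have densities. Fix a complete set $K^0\subset K$ and a set $I\subset\{1,\dots,N\}$. Almost surely, $\operatorname{ex}\mathcal T(K^0,r-\lambda\cdot c)\le\#I$ for all $\lambda\in\mathbb R^N$ supported on $I$.*

*Proof.* Suppose that the excess is larger at some $\lambda$. Then we can remove a set $T$ of $\#I+1$ pairs from $\mathcal T(K^0,r-\lambda\cdot c)$ and leave a complete set. The solution of the optimality equation for $K^0$ then coincides with the solution $v^T_\lambda$ for $K^0\setminus T$. Consequently,

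$$r(e)=\lambda\cdot c(e)+v^T_\lambda(i)-mv^T_\lambda(e),\qquad e=(i,a)\in T.$$

The right sides do not involve $(r(e))_{e\in T}$ and are Lipschitz in $\lambda_I$. Given the other rewards, their joint range is a null subset of $\mathbb R^{\#I+1}$. So for each $T$ the event has probability zero, and there are countably many $T$. □

Let $\mathbf u_k$ be the $k$th unit vector, and let $D(\gamma,\theta)$ be the closed $\ell^1$-ball with vertices $\gamma\pm\theta\mathbf u_k$.

**Lemma 3.8.** *Suppose that Assumption 2.4 holds. Let $K^0$ be complete with finite excess, and put*

$$\Phi^0(\gamma)=\max\{\langle r,x\rangle:x\in\mathcal O(K^0),\ c(x)=\gamma\}.$$

*For $\Lambda,\theta>0$, let $\mathcal B$ be the set of interior points $\gamma$ of its domain such that $\Phi^0$ has a supergradient $\lambda$ at $\gamma$ with $|\lambda|_\infty\le\Lambda$, but fails to be defined and affine on $D(\gamma,\theta)$. Then*

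$$\mathbf E|\mathcal B|\le C_1\,\bar p\,\Lambda\,\omega(\theta),$$

*where $C_1$ depends only on $N,M,\beta$ and $L$.*

*Proof.* *Step 1: Pivots and their slabs.* Call $(\mathcal S,e,k)$ a *pivot* if:

- $\mathcal S\subset K^0$ is complete with excess $N-1$, and $e=(i,a)\in K^0\setminus\mathcal S$;
- $\Sigma:=c(\mathcal O(\mathcal S))$ has dimension $N-1$;
- $\Sigma$ has a normal vector $\xi$ with $\xi_k=1=|\xi|_\infty$.

There are finitely many pivots, and they do not depend on $r$. A hat denotes deletion of the $k$th coordinate. For $N=1$, we regard $\mathbb R^0$ as one point of mass one.

Fix a pivot and a policy $f\subset\mathcal S$. By (3.4), the $N-1$ vectors $\Delta_fc(e')$, $e'\in\mathcal S\setminus f$, span the direction space of $\Sigma$. So they are independent and orthogonal to $\xi$. Hence, for $x\in\mathcal O(\mathcal S\cup\{e\})$,

$$\xi\cdot c(x)=\xi\cdot c(x^f)+\rho\,x(e),\qquad\rho:=\xi\cdot\Delta_fc(e),\qquad|\rho|\le M_1w(i),\tag{3.7}$$

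where $M_1=2NM/(1-\beta)$. For $\hat\gamma\in\hat\Sigma$, put

$$y(\hat\gamma)=\max\{x(e):x\in\mathcal O(\mathcal S\cup\{e\}),\ \hat c(x)=\hat\gamma\}.$$

The *slab* of the pivot consists of the points of $c(\mathcal O(\mathcal S\cup\{e\}))$ of the form $\gamma^0+\delta\mathbf u_k$, with $\gamma^0\in\Sigma$ and $|\delta|\le\theta$. If such a point equals $c(x)$, then $\delta=\rho x(e)$ by (3.7). So the slab has volume at most

$$\int_{\hat\Sigma}\min\{\theta,\ M_1w(i)y(\hat\gamma)\}\,d\hat\gamma.\tag{3.8}$$

*Step 2: Covering $\mathcal B$.* Call a pivot *active* if $\mathcal T(K^0,r-\lambda\cdot c)=\mathcal S\cup\{e\}$ for some $\lambda$ with $|\lambda|_\infty\le\Lambda$. We show that, almost surely, the slabs of the active pivots cover $\mathcal B$ up to a null set.

Since $\mathcal O(K^0)$ is a polytope, $\Phi^0$ is piecewise affine. Almost every $\gamma\in\mathcal B$ is therefore interior to an $N$-dimensional cell $P=c(\mathcal O(\mathcal T))$ on which $\Phi^0$ is affine, where $\mathcal T=\mathcal T(K^0,r-\lambda\cdot c)$ and $|\lambda|_\infty\le\Lambda$. By Lemmas 3.7 and 3.1(d), $\operatorname{ex}\mathcal T=N$.

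Let $\delta$ be the largest number with $D(\gamma,\delta)\subset P$. Then $0<\delta<\theta$, and some vertex $\gamma\pm\delta\mathbf u_k$ lies on a facet $\Sigma$ of $P$. The hyperplane of $\Sigma$ supports $D(\gamma,\delta)$ at this vertex. So its normal $\xi$ can be scaled to satisfy $\xi_k=1=|\xi|_\infty$.

Apply Lemma 3.1(b) to $\mathcal T$ and $b=\pm\xi\cdot c$. It gives $\Sigma=c(\mathcal O(\mathcal S))$ for a complete set $\mathcal S\subsetneq\mathcal T$. By Lemma 3.1(d), $\operatorname{ex}\mathcal S\ge N-1$, so $\mathcal T=\mathcal S\cup\{e\}$ for one pair $e$. Thus $(\mathcal S,e,k)$ is an active pivot whose slab contains $\gamma$.

*Step 3: The probability that a pivot is active.* Let $\mathcal J$ be the set of $s\in[-\Lambda,\Lambda]$ for which some $\lambda$ satisfies

$$\lambda_k=s,\qquad\mathcal T(K^0\setminus\{e\},\ r-\lambda\cdot c)=\mathcal S.\tag{3.9}$$

This set does not depend on $r(e)$. Under (3.9), the solution of the optimality equation for $K^0\setminus\{e\}$ is $v^f_{r-\lambda\cdot c}$, so

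$$\Delta_fr(e')=\lambda\cdot\Delta_fc(e'),\qquad e'\in\mathcal S\setminus f.$$

These $N-1$ independent equations force $\lambda=\lambda^0+s\xi$, where $\lambda^0$ does not depend on $s$ or $r(e)$. Along this line,

$$\Delta_f(r-\lambda\cdot c)(e)=r(e)-g(s),$$

where $g$ is affine with slope $\rho$ and does not depend on $r(e)$.

If the pivot is active, then $r(e)=g(s)$ for some $s\in\mathcal J$. Conditioning on the other rewards gives

$$\mathbf P\big((\mathcal S,e,k)\text{ is active}\big)\le p(e)\,M_1w(i)\,\mathbf E|\mathcal J|.$$

Together with Step 2 and (3.8), this yields

$$\mathbf E|\mathcal B|\le M_1\sum_{k=1}^N\int_{-\Lambda}^{\Lambda}\int_{[-ML,ML]^{N-1}}\mathbf E\,\Xi_k(s,\hat\gamma)\,d\hat\gamma\,ds,\tag{3.10}$$

where

$$\Xi_k(s,\hat\gamma):=\sum p(e)\,w(i)\min\{\theta,\ M_1w(i)y(\hat\gamma)\}.$$

The sum runs over the pivots $(\mathcal S,e,k)$ with $s\in\mathcal J$ and $\hat\gamma\in\operatorname{int}\hat\Sigma$.

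*Step 4: A uniform bound on $\Xi_k$.* Fix $k,s,\hat\gamma$, and suppose that the sum is nonempty. Let $x^*$ solve the problem

$$\text{maximize }\langle r-sc_k,x\rangle\quad\text{over }x\in\mathcal O(K^0)\text{ with }\hat c(x)=\hat\gamma.\tag{3.11}$$

Consider a term of the sum, with its multiplier $\lambda$ from (3.9). Every point of $\mathcal O(\mathcal S)$ maximizes $\langle r-\lambda\cdot c,\cdot\rangle$ on $\mathcal O(K^0\setminus\{e\})$. So the value of (3.11) with $K^0\setminus\{e\}$ in place of $K^0$ is affine on $\hat\Sigma$, with gradient $\hat\lambda$. Since $\hat\gamma$ is interior to $\hat\Sigma$, this determines $\lambda$ and hence $\mathcal S$. *Each pair $e$ therefore occurs in at most one term.*

Almost surely, $r(e)\ne g(s)$ in every term. There are two cases.

*The case $r(e)>g(s)$.* Let $r^\circ$ be obtained from $r$ by lowering $r(e)$ to $g(s)$. Then $\mathcal T(K^0,r^\circ-\lambda\cdot c)=\mathcal S\cup\{e\}$. So a point $x^+$ attaining $y(\hat\gamma)$ solves (3.11) for $r^\circ$. Adding the optimality inequalities for $x^*$ and $x^+$ gives $(r(e)-g(s))(x^*(e)-x^+(e))\ge0$. Hence

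$$y(\hat\gamma)\le x^*(i).$$

*The case $r(e)<g(s)$.* Now $\mathcal T(K^0,r-\lambda\cdot c)=\mathcal S$, so $\hat\lambda$ is the gradient at $\hat\gamma$ of the value of (3.11) itself. Consequently, *all terms in this case have the same set $\mathcal S=\mathcal S^*$.* By Lemma 3.1(d), $y(\hat\gamma)$ is at most the largest $x^{f'}(i)$ with $e\in f'\subset\mathcal S^*\cup\{e\}$. Changing the action at $i$ and using Lemma 3.1(e), we obtain

$$y(\hat\gamma)\le(1-\beta)^{-1}\max_{f'\subset\mathcal S^*}x^{f'}(i).$$

Thus all terms are controlled by one family of at most $1+2^{N-1}$ occupation measures. Summing first over $a$ and then over $i$ gives

$$\Xi_k(s,\hat\gamma)\le\bar p\,(1+2^{N-1})\max\Big\{1,\frac{M_1}{1-\beta}\Big\}\,\omega(\theta).$$

Substitution in (3.10) proves the lemma. □

## 4 Proofs of the Main Results

Put $C=c(\mathcal O)$ and

$$\Phi(\gamma)=\max\{\langle r,x\rangle:x\in\mathcal O,\ c(x)=\gamma\},\qquad\gamma\in C.\tag{4.1}$$

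*Proof of Theorem 2.1.* We prove the assertions for $\Phi$ in place of $V^*$. They then apply to every subfamily of the costs, and the theorem follows from Lemma 3.3(b), since boundaries of convex sets in $\mathbb R^N$ have dimension at most $N-1$. We may assume that $C$ has interior points.

(a) Let $U(\lambda)=\max_{x\in\mathcal O}\langle r-\lambda\cdot c,x\rangle=\mu(v_\lambda)$, and let $\mathcal O_\lambda$ be the set of maximizers. Then $\partial U(\lambda)=-c(\mathcal O_\lambda)$, and $\Phi(\gamma)=U(\lambda)+\lambda\cdot\gamma$ on $c(\mathcal O_\lambda)$. These sets cover $\operatorname{int}C$, because $\Phi$ has supergradients there. In particular, $\mathcal M_U(\mathbb R^N)=|C|$.

Fix a finite set $S\subset B^c$. For $f\in\mathbb F$, let $\ell_f(\lambda)$ be the expected discounted total of $r-\lambda\cdot c$ collected before the process first lies outside $S$. This is affine in $\lambda$. Define

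$$U_f(\lambda)=\ell_f(\lambda)+\sum_{j\in B^c\setminus S}h^f_S(j)\,v_\lambda(j),\qquad Y(\lambda)=\sum_{j\in B^c\setminus S}\Big(\max_fh^f_S(j)\Big)v_\lambda(j).$$

There are only finitely many distinct functions $U_f$. Iterating (2.2) under $f$ up to the exit from $S$ gives $U(\lambda)\ge U_f(\lambda)$, with equality when $f$ attains the maxima in (2.2). The remainder after $n$ iterations is $O(\beta^n)$. Hence $U=\max_fU_f$.

Each function $\lambda\mapsto v_\lambda(j)$ is convex, with Lipschitz constant $M_2w(j)$, where $M_2=\sqrt N M/(1-\beta)$. So $U_f$, $Y$ and $Y-U_f$ are convex, and $Y$ has Lipschitz constant $M_2H(S)$.

Let $\mathcal Z$ and $t$ be as in Lemma 3.6. We use that lemma on $\mathcal Z$, and the inequality $\mathcal M_{U+tY}\ge\mathcal M_U$ on its complement. This gives

$$\mathcal M_U(\mathcal Z)\le\mathcal M_{U+tY}(\mathbb R^N)-\mathcal M_U(\mathbb R^N)\le\big|\{\gamma:\operatorname{dist}(\gamma,C)\le tM_2H(S)\}\big|-|C|.$$

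Neither $\mathcal Z$ nor $t$ depends on $S$. Since $C$ is compact, Assumption 2.2 gives $\mathcal M_U(\mathcal Z)=0$.

Thus almost every point of $C$ lies in one of the countably many convex sets $c(\mathcal O_\lambda)$ with $\lambda\notin\mathcal Z$. Their boundaries are null, and $\Phi$ is affine on each of them. So $\Phi$ is almost polyhedral.

(b) Fix $f_0\in\mathbb F$ and finite sets $S_n\uparrow B^c$. Let $K_n$ consist of $f_0$ and all pairs at states of $S_n$. Define $\mathcal K_n$, $C_n$ and $\Phi_n$ like $\mathcal K$, $C$ and $\Phi$, with $\mathcal O(K_n)$ in place of $\mathcal O$.

Changing a policy $f\in\mathbb F$ to $f_0$ outside $S_n$ changes each criterion by at most $2M\eta(S_n)/(1-\beta)$, by (3.4). By Lemma 3.1(b),(c), the support functions of $\mathcal K_n$ converge to that of $\mathcal K$. So $\mathcal K_n\to\mathcal K$ in the Hausdorff metric.

Let $G\subset\operatorname{int}C$ be compact. There is a nonrandom $\varepsilon>0$ such that $D(\gamma,2\varepsilon)\subset C_n$ for all $\gamma\in G$ and all large $n$. Since $|\Phi_n|\le ML$, its supergradients on $D(\gamma,\varepsilon)$ satisfy $|\lambda|_\infty\le\Lambda:=2ML/\varepsilon$. This uniform Lipschitz bound and the convergence of $\mathcal K_n$ give $\Phi_n\to\Phi$ on these balls.

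Let $\theta<\varepsilon$. A pointwise limit of affine functions is affine. So if $\Phi$ is not affine on $D(\gamma,\theta)$, neither is $\Phi_n$ for any large $n$. Fatou's lemma and Lemma 3.8 give

$$\mathbf E\,\big|\{\gamma\in G:\Phi\text{ is not affine on }D(\gamma,\theta)\}\big|\le C_1\bar p\Lambda\,\omega(\theta).\tag{4.2}$$

Let $\theta\downarrow0$ and exhaust $\operatorname{int}C$ by countably many compact sets. By Lemma 3.1(c), $\Phi$ is almost surely almost polyhedral.

Now suppose that all $b_n$ are finite and $\limsup b_n^{1/n}\le1$. Take $n=\lceil\log\theta/\log\beta\rceil$ in (3.5) and use (3.3). This gives $\omega(\theta)=O(\theta^{1-\delta})$ for every $\delta>0$.

If $\gamma$ is within $\ell^1$-distance $\theta/2$ of an irregular point, then $\Phi$ is not affine on $D(\gamma,\theta)$. Apply (4.2) to a slightly larger compact set, and use Markov's inequality and the Borel–Cantelli lemma along $\theta=2^{-n}$. Almost surely, the $\theta/2$-neighborhood of the irregular points in $G$ has measure $O(\theta^{1-2\delta})$. Their upper box dimension is therefore at most $N-1+2\delta$. Letting $\delta\downarrow0$ along a sequence completes the proof. □

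*Proof of Theorem 2.2.* Let $\gamma$ be regular. Put $\lambda=\lambda(\gamma)$, $I=I(\gamma)$ and $\mathcal T=\mathcal T(K,r-\lambda\cdot c)$. By Lemmas 3.3(a) and 3.1(b), for every $\gamma'$ near $\gamma$, each optimal occupation measure $x$ at $\gamma'$ satisfies

$$x\in\mathcal O(\mathcal T),\qquad c_I(x)=\gamma'_I.\tag{4.3}$$

If $\pi$ is constrained optimal at $\gamma$, enlarge the support of $x^\pi$ by one pair of $\mathcal T$ at each unvisited state. This gives a complete set $\mathcal S_\pi\subset\mathcal T$ with $\operatorname{ex}\mathcal S_\pi=\nu(\pi)$.

(a) Suppose that $\nu(\pi)<\#I$. Then $\lambda\ne0$, and $\gamma_I$ lies in $c_I(\mathcal O(\mathcal S_\pi))$. By Lemma 3.1(d), this set has dimension less than $\#I$. Regular points have countably many multipliers $\lambda$. For each nonzero one, $\mathcal T$ has finite excess and hence finitely many complete subsets. So such points $\gamma$ form a null set.

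(b) By Lemma 3.7, outside one null set of rewards, $\operatorname{ex}\mathcal T\le\#I$ at every regular $\gamma$. Thus $F=\mathcal O(\mathcal T)$ is a polytope of dimension at most $\#I$. By (4.3), $c_I(F)$ contains a neighborhood of $\gamma_I$. Therefore $\dim F=\#I$, and $c_I$ is injective on $F$.

It follows that the optimal occupation measure $x(\gamma')$ is unique for $\gamma'$ near $\gamma$. It is an affine function of $\gamma'_I$ and lies in the relative interior of $F$. Its support is thus the union of the supports of all points of $F$, which does not depend on $\gamma'$.

The constraints in $I$ bind by (4.3). For $k\notin I$ and small $\varepsilon>0$, we have $x(\gamma-\varepsilon\mathbf u_k)=x(\gamma)$, so the $k$th constraint is slack. Finally, $F=\mathcal O(\mathcal S_\pi)$, and Lemma 3.1(d) gives

$$\#I=\dim F\le\operatorname{ex}\mathcal S_\pi=\nu(\pi)\le\operatorname{ex}\mathcal T\le\#I.$$

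The last statement of the theorem follows from Theorem 2.1(b). □

*Proof of Theorem 2.3.* We use the max-flow min-cut construction on trees; compare Lyons [14]. Let $\varepsilon_j$ be the product of the factors $m$ along the path from the root to $j$, with $\varepsilon_{\rm root}=1$.

For a vertex $j$ and a finite set $S$, consider the vertices $l$ at which paths descending from $j$ first lie outside $S$. Let $\kappa(j)$ be the infimum over $S$ of the sum of $\varepsilon_lw(l)$ over these vertices. Then

$$\kappa({\rm root})=\kappa,\qquad\kappa(i)\le\varepsilon_iw(i),\qquad\kappa(i)\le\sum_{j\in A(i)}\kappa(j).$$

The second relation follows by taking $S=\emptyset$. The third follows by combining $i$ with finite sets in the subtrees of its children.

Assign the interval $[0,\kappa]$ to the root. Recursively divide the interval of $i$ into consecutive closed intervals for its children $j$, with lengths proportional to $\kappa(j)$. Degenerate intervals are allowed. By induction, the interval of a vertex $j$ at depth $n$ has length at most

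$$\kappa(j)\le\varepsilon_jw(j)\le\beta^nw({\rm root}).$$

Let $t_j$ be its left endpoint, and define

$$c(i,j)=\frac{t_j-t_i}{\varepsilon_i},\qquad r(i,j)=\frac{\Psi(t_j)-\Psi(t_i)}{\varepsilon_i}.$$

Both functions are $w$-bounded, since $0\le t_j-t_i\le\varepsilon_iw(i)$. Dividing them by $\bar\tau$ gives the corresponding rates.

A policy $f\in\mathbb F$ follows a ray $i_0,i_1,\dots$, and $x^f(i_n)=\varepsilon_{i_n}$. The sums telescope, so its cost is $t=\lim t_{i_n}$ and its reward is $\Psi(t)$. Every $t\in[0,\kappa]$ arises in this way, because the intervals at each depth cover $[0,\kappa]$ and their lengths tend to zero.

By Lemma 3.1(b), $\mathcal K$ is the convex hull of the points $(\Psi(t),t)$. Since $\Psi$ is concave and nondecreasing, $V^*(\gamma)=\Psi(\gamma)$ on $[0,\kappa]$, and the ray with $t=\gamma$ is optimal.

For the final equivalence, one direction is Theorem 2.1(a). For the other, take $\Psi$ strictly concave and add $N-1$ zero costs. □

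*Proof of Corollary 2.1.* In the cycle model, state $0$ is visited exactly once. So $\langle\bar\tau,x\rangle\ge\tau_0:=\min_a\bar\tau(0,a)>0$ on $\mathcal O$. The average performance vectors

$$\big(\langle r,x\rangle,\ c(x)\big)\big/\langle\bar\tau,x\rangle,\qquad x\in\mathcal O,$$

therefore form a compact convex set. By Lemma 3.3(b), it suffices to show that its equality values $\Phi^{\rm av}_I$ are almost polyhedral.

Add at state $0$ an action that leads directly to the target and has reward $\zeta$. Use $(\bar\tau,c_I)$ as the costs, setting all of them to zero on the new action. The occupation measures of the enlarged model are the mixtures of an element of $\mathcal O$ and the unit mass on the new action. Its equality value $\Phi^+$, defined as in (4.1), thus satisfies

$$\Phi^+(u,u\gamma_I)=\zeta+u\,\Phi^{{\rm av},\zeta}_I(\gamma_I),\qquad0<u<\tau_0.$$

Here $\Phi^{{\rm av},\zeta}_I$ is computed with $r(0,a)-\zeta$ in place of $r(0,a)$. The map $(u,\gamma_I)\mapsto(u,u\gamma_I)$ is a diffeomorphism for $u>0$. So, by Fubini's theorem, $\Phi^{{\rm av},\zeta}_I$ is almost polyhedral whenever $\Phi^+$ is.

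Under Assumption 2.2, take $\zeta=0$. The new action does not change $H(S)$, so the proof of Theorem 2.1(a) applies to $\Phi^+$.

Under Assumption 2.4, take $\zeta$ uniform on $[-1,1]$ and resample the $r(0,a)$ uniformly on $[-Mw(0)-1,\ Mw(0)+1]$, all independently. The enlarged model satisfies Assumption 2.4 with larger constants. By the proof of Theorem 2.1(b), $\Phi^{{\rm av},\zeta}_I$ is almost surely almost polyhedral. Given $\zeta$, the vector $(r(0,a)-\zeta)_a$ is uniform on a cube containing $[-Mw(0),Mw(0)]^{A(0)}$. The original law of $(r(0,a))_a$ is absolutely continuous with respect to this uniform law. Hence the conclusion holds almost surely for the original rewards. □
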